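# The Inverse Ordered 1-Median Problem on Networks with Variable Vertex Weights: A Complexity Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to change the vertex weights of a network, within bounds and at minimum linear cost, so that a given vertex minimizes an ordered median function over all points of the network. We classify the decision version for every fixed pattern of nonnegative multipliers, where the number of repetitions of each multiplier is part of the input. Constant patterns give linear programs. On paths and trees, the other monotone patterns give NP-complete problems, and all non-monotone patterns, such as the trimmed mean, give problems complete for the existential theory of the reals ($\exists\mathbb R$). On cycles and general networks, decreasing patterns, such as the anti-$k$-centrum, are NP-complete, and every pattern with an ascent, such as the $k$-centrum, is $\exists\mathbb R$-complete. In each $\exists\mathbb R$-complete case, the unique optimal solution of a rational instance can generate any real number field. On general networks, even the feasibility of the inverse cent-dian problem is $\exists\mathbb R$-complete.

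## 1. Introduction

A location problem asks where to place a facility that serves the clients of a network. The ordered median objective sorts the weighted distances to the clients, multiplies them by given multipliers, and adds the results. It includes most classical objectives; see Nickel and Puerto [16]. In the inverse problem the location is given, and the vertex weights or edge lengths must be changed as cheaply as possible to make it optimal. We first review what is known, writing $M$ for the number of vertices.

For the median objective, variable weights are the tractable case, because the problem is then a linear program. Burkard et al. solved it in $O(M\log M)$ time on trees [3] and treated cycles in $O(M^2)$ time [4]. Galavii [7] obtained linear time on trees. With variable edge lengths, inverse median and center problems are NP-hard on general networks; see Bonab et al. [2] and Cai et al. [5].

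Most work on ordered objectives assumes nondecreasing multipliers. Gassner [9] proved NP-hardness on trees with variable edge lengths. The results closest to ours concern variable weights. Nguyen and Anh [14] showed that the inverse $k$-centrum problem on trees is NP-hard, and solved the case $k=1$ in quadratic time. Nguyen, Nguyen-Thu and Hung [15] proved NP-hardness for nondecreasing multipliers on the line.

Pham and Nguyen [17] turned to nonincreasing multipliers and to cycles. They proved that the inverse anti-$k$-centrum problem with variable edge lengths is NP-hard on unweighted trees and polynomial on unweighted cycles. They proposed the inverse ordered 1-median problem with variable vertex weights for further study.

We determine the complexity of that problem for every *pattern*, that is, for every sequence that remains when consecutive repetitions are deleted from the multipliers. The numbers of repetitions belong to the input, and the facility may lie inside an edge, as in [17].

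| Pattern | Example | Paths, trees | Cycles, general networks |
|---|---|---|---|
| constant | median $(1)$ | P | P |
| decreasing | anti-$k$-centrum $(1,0)$ | NP-complete | NP-complete |
| increasing | $k$-centrum $(0,1)$ | NP-complete | $\exists\mathbb R$-complete |
| non-monotone | trimmed mean $(0,1,0)$ | $\exists\mathbb R$-complete | $\exists\mathbb R$-complete |

The main contribution is the three $\exists\mathbb R$-complete entries. There the problem is as hard as deciding whether a system of polynomial equations has a real solution, and optimal weights can be algebraic of arbitrary degree. No reduction to finitely many rational linear programs in the weights can therefore solve it. The problem with variable edge lengths, in contrast, always lies in NP. Unless $\mathrm{NP}=\exists\mathbb R$, variable weights are thus the harder model in these cases.

Hardness beyond NP is known for partial inverse problems whose forward problem is NP-hard; see Grüne et al. [10]. Here the forward problem is polynomial. Our statements on solution sets are in the tradition of Mnëv [13] and of Abrahamsen et al. [1]. Scaling a polynomial system into a tiny range, as we do, is a known device; see Miltzow and Schmiermann [12].

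Section 2 formulates the problem and proves the upper bounds. Section 3 introduces a layered construction and proves NP-hardness for nonconstant monotone patterns. Section 4 proves $\exists\mathbb R$-hardness, and then treats irrational solutions and the cent-dian objective.

## 2. Preliminaries and problem formulation

Let $G=(V,E)$ be a connected graph with $M$ vertices, positive edge lengths and nonnegative vertex weights $w_v$. A *point* of $G$ is a vertex or an interior point of an edge, and $d$ is the shortest path distance. For a point $x$, let $t_1\le\dots\le t_M$ be the weighted distances $w_vd(x,v)$ in sorted order. Given $\lambda\in\mathbb R_+^M$, put
$$f(x)=\sum_{j=1}^M\lambda_jt_j .$$
A point minimizing $f$ is an *ordered 1-median*. The value $f(x)$ is nondecreasing in each weighted distance. By the rearrangement inequality, it is the minimum over all assignments of multipliers to vertices if $\lambda$ is nonincreasing, and the maximum if $\lambda$ is nondecreasing.

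In the inverse problem we are also given a vertex $v^*$, bounds, and nonnegative costs. All data are rational. We seek real weights $\widetilde w_v=w_v+p_v-q_v$ with the following properties.

1. The vertex $v^*$ is an ordered 1-median for $\widetilde w$.
2. The bounds $0\le p_v\le\overline p_v$ and $0\le q_v\le\overline q_v$ hold, where $\overline q_v\le w_v$.
3. The cost $\sum_v(c_v^+p_v+c_v^-q_v)$ is minimum.

We identify a solution with $\widetilde w$, taking $p_vq_v=0$, and call it *feasible* if it satisfies 1 and 2. The *decision version* asks for a feasible solution of cost at most a given $C$.

A *pattern* is a sequence $\mu=(\mu_1,\dots,\mu_s)$ of nonnegative rationals with $\mu_j\ne\mu_{j+1}$. The vector $\lambda$ *has pattern* $\mu$ if it consists of one or more copies of $\mu_1$, then one or more copies of $\mu_2$, and so on. An *ascent* is a pair $\mu_j<\mu_{j+1}$, and a *descent* is a pair $\mu_j>\mu_{j+1}$. A nonconstant pattern is *increasing* if it has no descent, and *decreasing* if it has no ascent.

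The class $\exists\mathbb R\supseteq\mathrm{NP}$ consists of the problems that reduce in polynomial time to the existential theory of the reals. We use two published facts.

- A problem lies in $\exists\mathbb R$ if and only if its yes-instances have real witnesses that can be verified in polynomial time on a real RAM [6, Theorem 2].
- The problem ETR-INV is $\exists\mathbb R$-complete [1, Theorem 7]. It asks whether a system of equations of the forms $x=1$, $x+y=z$, $xy=1$ has a solution with all variables in $[1/2,2]$.

The upper bounds follow from standard optimality properties of ordered medians; see [16].

**Proposition 2.1.** *The decision version lies in $\exists\mathbb R$. If $\lambda$ is nonincreasing, or if $\lambda$ is nondecreasing and $G$ is a tree, then it lies in NP and every feasible instance has a rational optimal solution. If $\lambda$ is constant, the problem is a linear program.*

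*Proof.* Let a point lie at distance $x$ from $u$ on an edge $(u,u')$ of length $\ell$. Its weighted distance to $v$ is the smaller of $\widetilde w_v(x+d(u,v))$ and $\widetilde w_v(\ell-x+d(u',v))$. The function $f$ is affine between consecutive crossings of these $2M$ lines. Evaluating $f$ at all vertices and crossings is therefore a polynomial real verification algorithm.

If $\lambda$ is nonincreasing, then $f$ is concave on each edge, so it suffices to require $f(v^*)\le f(v)$ for $v\in V$. These constraints are linear for constant $\lambda$. In general they become linear once we prescribe the order of the weighted distances at each vertex, which is itself a linear condition.

If $\lambda$ is nondecreasing and $G$ is a tree, then $f$ is convex along every path. Hence $v^*$ is optimal exactly when $f$ has nonnegative derivative along each edge $e$ leaving $v^*$. This derivative is the maximum of $\sum_j\pm\lambda_j\widetilde w_{\pi(j)}$ over the permutations $\pi$ that sort the weighted distances at $v^*$. The sign is negative for the vertices reached through $e$. Prescribing one permutation for each $e$ again gives linear constraints.

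In both cases the feasible set is a finite union of rational polytopes, and each polytope is specified by a certificate of polynomial size. □

**Proposition 2.2.** *With fixed weights and variable edge lengths, the decision version lies in NP for all networks and all multipliers.*

*Proof.* Compute the distances by the Floyd–Warshall algorithm and run the verification above. The slopes of the $2M$ lines are now constants. Thus every number computed is an affine form in the unknown lengths, with coefficients of polynomial size. Guess the outcomes of all comparisons. It remains to solve a system of strict and weak linear inequalities. □

**Lemma 2.3.** *Adding an edge at least twice as long as all existing edges together does not change the feasible set. In particular, an instance on a path can be turned into one on a cycle.*

*Proof.* Distances between old points do not change. If $x$ lies on the new edge and $u$ is its nearer end, then $d(x,v)\ge d(u,v)$ for all $v\in V$. Hence $f(x)\ge f(u)$. □

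## 3. Complexity result for monotone multipliers on paths

Fix a nonconstant pattern $\mu$, and let $\mu^*$ be its first positive entry. We place vertices on the real axis and join consecutive ones. A line $g$ of nonzero slope is represented by a vertex at its root, with the absolute value of the slope as weight. The weighted distance from $x$ to this vertex is $|g(x)|$. Changing the weight multiplies $g$ by a constant.

If $g$ has positive slope and $g(p)>0$, we may also *bend* it at $p$, which gives $x\mapsto g(p+|x-p|)$. The bent line is represented by a pendant vertex of the same weight. This vertex is joined to a vertex of weight zero at $p$, by an edge whose length is the distance from $p$ to the root of $g$.

Our constructions involve a large number $H_0$. We call a quantity *moderate* if a bound on its absolute value can be computed in polynomial time before $H_0$ is chosen. The quantity itself may depend on $H_0$. Let $W=[-\nu,\nu]$, with $\nu\ge1$ moderate.

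A *layer* is a family of functions together with a string of equally many multipliers. Its *value* at $x$ is obtained by sorting the function values, multiplying by the string, and adding. We use the following layers.

- The *ground layer* consists of the functions $w_v|x-v|$ for some vertices $v\in W$ of fixed moderate weight, including $v^*$. Its multipliers equal $\mu_1$.
- The $j$-th *plain layer*, $1\le j\le s$, consists of two lines with multiplier $\mu_j$.
- The $j$-th *jump layer*, $1\le j<s$, consists of lines, possibly bent at points of $W$. Its string consists of copies of $\mu_j$ followed by copies of $\mu_{j+1}$. It is empty unless we specify otherwise.
- The *guard layer* is constructed in Lemma 3.1. Its multipliers equal $\mu^*$.

The order is ground, plain 1, jump 1, plain 2, ..., plain $s$, with the guard layer inserted directly before the first plain layer of positive multiplier. Concatenating the strings gives a vector $\lambda$ of pattern $\mu$.

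The $2s$ layers after the ground layer receive the *heights* $H_0,4H_0,\dots,4^{2s-1}H_0$. Each line in a plain or jump layer of height $H$ must be $H$ plus an affine function with moderate coefficients and nonzero slope. Only weights in jump layers vary, and they multiply their lines by factors in $[0.9,1.1]$.

We will choose the lines of the jump layers with distinct roots. The plain lines can be shifted vertically by less than 1 to keep all roots distinct. Since some $\mu_j$ is positive, the total value of the plain layers can be given any moderate slope. Let $\Phi$ be the total value of all layers except the guard layer.

**Lemma 3.1.** *If $H_0$ exceeds a suitable moderate bound, one can place polynomially many guard vertices so that, for an interval $I\supseteq W$, a constant $c_0$ and all allowed weights, the following hold.*

1. *$f=\Phi+c_0$ on $W$.*
2. *$f\ge\Phi+c_0$ on $I$.*
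3. *$f$ does not decrease when the point moves away from $I$, along the axis or along a pendant edge.*

*Consequently, if $\Phi$ attains its minimum over $\mathbb R$ in $W$, then $v^*$ is an ordered 1-median if and only if it minimizes $\Phi$.*

*Proof.* Choose a moderate $\Theta$ that bounds all weights and such that every unscaled function differs from the height of its layer by at most $\Theta(1+|x|)$. Here the ground layer has height 0. Let $H_g$ be the height of the guard layer, and put
$$\omega=4^{2s+2}\Theta,\qquad R=H_g/\omega,\qquad I=[-R-1,R+1].$$
We require $H_0\ge2\nu\omega$, so that $R\ge2\nu\ge 2$. Place $\Gamma$ guards of weight $\omega$ at distinct points of $(R,R+1)$, and $\Gamma$ more in $(-R-1,-R)$.

On $I$ we have $\Theta(1+|x|)\le2\Theta R\le H_0/32$. Thus every function in a plain or jump layer stays strictly between $3/4$ and $5/4$ of its height. In particular, it is positive and equals the weighted distance that represents it. The ground functions are at most $H_0/32$. The weighted distance to a guard is at most $\omega(2R+2)\le3H_g$ on $I$, and at least $H_g/2$ on $W$.

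On $W$ the layers therefore occur in their prescribed order, and the sum of the distances to the guards is constant. This proves 1.

On $I$ the layers after the guard layer keep their ranks. The multipliers of the remaining ranks are nondecreasing, so the sorted assignment gives at least as much as the assignment by layers. The sum of the distances to the guards is at least its value on $W$. This proves 2.

Let $n_0$ be the number of vertices other than guards, and write
$$f(x)=\mu^*\sum_v\widetilde w_vd(x,v)+\sum_j(\lambda_j-\mu^*)t_j(x).$$
The second sum has at most $n_0$ nonzero terms, and every $t_j$ is $\omega$-Lipschitz. During a motion as in 3, all guards recede. Hence the rate of change of $f$ is at least $2\Gamma\omega\mu^*-2n_0\omega\max_j\mu_j$. Taking $\Gamma=\lceil n_0\max_j\mu_j/\mu^*\rceil$ proves 3. □

For increasing patterns, the next theorem is a pattern-by-pattern form of the hardness results in [14, 15]. For decreasing patterns we borrow an idea from [17, Theorem 3.1], namely that the first half of each modification should be useless.

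**Theorem 3.2.** *For every increasing or decreasing pattern, the decision version is NP-hard on paths.*

*Proof.* We reduce from the partition problem [8]. Given positive integers $a_1,\dots,a_n$ with sum $2B$, where $B$ is an integer, it asks for an index set $S$ with $a(S):=\sum_{i\in S}a_i=B$.

Put $v^*=0$, $\nu=1$ and $\Delta=|\mu_1-\mu_2|$. Let $H$ be the height of the first jump layer. This layer will contain $n$ variable *item* lines and $n$ fixed lines. Its string has $n$ copies of $\mu_1$ and $n$ copies of $\mu_2$.

*Case 1. The pattern is increasing.* Give $v^*$ weight zero. Choose $\varepsilon\in(0,1/10]$ with $2n\varepsilon\mu_2<\Delta/2$. The fixed lines pass through $(0,H)$ and have distinct slopes in $(0,\varepsilon)$. Item $i$ is the line $H+a_i'x$, where the numbers $a_i'\in(a_i,a_i+\varepsilon)$ are distinct. Its weight is initially only $a_i$ and may be raised to $a_i'$. The full increase costs $a_i$.

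Let $S$ be the set of fully raised items. These pass through $(0,H)$, and the other items pass below it. Just right of 0, the $n$ highest lines are the items in $S$ and $n-|S|$ fixed lines. Just left of 0, they are the fixed lines.

Give the plain layers total slope $-2\mu_1B-\Delta(B-\frac12)$. Up to errors smaller than $\Delta/2$, the right and left derivatives of $f$ at 0 are then
$$\Delta\left(a(S)-B+\tfrac12\right)\qquad\text{and}\qquad-\Delta\left(B-\tfrac12\right).$$
Since $f$ is convex, $v^*$ is optimal exactly when $a(S)\ge B$. The cost is at least $a(S)$, with equality if the other items are unchanged. So cost at most $B$ is possible exactly when a partition exists.

*Case 2. The pattern is decreasing.* The fixed lines pass through $(0,H)$ and have distinct slopes in $(0,1)$. Item $i$ is initially the line $H+a_i+(4B+i)x$. It may be scaled down so that its value at 0 falls by $r_i\in[0,2a_i]$, at cost $r_i$. For large $H$ the roots are distinct, the scaling factors are at least $0.9$, and at $x=1$ all items lie above all fixed lines.

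At $x=0$, the $n$ lowest lines have sum $nH-\sum_i(r_i-a_i)^+$. With a suitable slope of the plain layers we therefore get
$$\Phi(1)-\Phi(0)=\Delta\Big(\sum_i(r_i-a_i)^+-B+\tfrac12\Big)-\mu_2\sum_i\frac{(4B+i)r_i}{H+a_i}.$$
We take $H$ so large that the subtracted term is always smaller than $\Delta/2$.

The ground layer consists of vertices at 0 and 1 with a common moderate weight, so it does not affect this difference. We choose this weight so large that $\Phi$ decreases left of 0 and increases right of 1. As $\Phi$ is concave on $[0,1]$, Lemma 3.1 shows that $v^*$ is optimal exactly when $\Phi(1)\ge\Phi(0)$.

If $a(S)=B$, then $r_i=2a_i$ on $S$ and $r_i=0$ elsewhere is feasible and costs $2B$. Conversely, take a feasible solution of cost at most $2B$, and let $S=\{i:r_i>a_i\}$. Then
$$B-\tfrac12\le\sum_{i\in S}(r_i-a_i)\le\min\{a(S),\,2B-a(S)\},$$
so $a(S)=B$. □

## 4. The inverse ordered 1-median problem for patterns with an ascent

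### 4.1. Product systems and affine functions

A *product system* in $y\in\mathbb R^n$ is a finite set of inequalities $\ell_0(y)\ge\ell_1(y)\ell_2(y)$, where the $\ell_i$ are rational affine functions. We require that it includes the bounds $-2\le y_j\le2$, and denote its solution set by $\Sigma$. An instance of ETR-INV can be written in this form. Hence deciding whether $\Sigma\neq\emptyset$ is $\exists\mathbb R$-hard.

We first move $\Sigma$ arbitrarily close to the origin, using constraints whose coefficients do not depend on the scale.

**Lemma 4.1.** *From a product system one can compute in polynomial time a rational linear subspace $U\subseteq\mathbb R^{3q}$, with coordinates $(X_c,Y_c,Z_c)_{c=1}^q$, and a number $K_0$ with the following property. For every rational $\delta\in(0,1]$, the set*
$$U_\delta=\{(X,Y,Z)\in U:\ X_1=\delta,\ Z_c\ge X_cY_c\text{ for all }c\}$$
*lies in $[-K_0\delta,K_0\delta]^{3q}$ and is the image of $\Sigma$ under an injective rational affine map.*

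*Proof.* Homogenize each affine function $\ell$ to a linear form $\hat\ell(z_0,\dots,z_n)$. Introduce a new variable $t$ for each inequality. List the triples $(z_j,0,0)$ for $j=0,\dots,n$, followed by the triples
$$(z_0,\hat\ell_0,t),\qquad(z_0,-\hat\ell_0,-t),\qquad(\hat\ell_1,\hat\ell_2,t)$$
for each inequality. Let $U$ be the image of the injective linear map given by this list.

Write $z_0=\delta$ and $z_j=\delta y_j$. The constraints $Z_c\ge X_cY_c$ then say that $t=\delta^2\ell_0(y)$ and $t\ge\delta^2\ell_1(y)\ell_2(y)$. Both claims follow, since $|y_j|\le2$. □

A product inequality arises where a variable line crosses a fixed one.

**Lemma 4.2.** *Fix $\sigma>0$, $g\ne0$ and $g'$. The formulas*
$$X=\eta,\qquad Y=gu'-g'u,\qquad Z=\sigma(2u+g\eta)$$
*define an invertible linear map of $(u,u',\eta)$. Suppose that the first affine piece of*
$$\psi(\xi)=u+u'\xi+\max\{-\sigma\xi,\ \sigma\xi+\eta(g+g'\xi)\}$$
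*has negative slope and the second has positive slope. Then $\min\psi\ge0$ if and only if $Z\ge XY$.*

*Proof.* We recover $\eta$, $u$ and $u'$ in turn from $X$, $Z$ and $Y$. The minimum of $\psi$ is attained where the pieces cross. It is a positive multiple of
$$u(\sigma+u'+\eta g')+(u+\eta g)(\sigma-u')=Z-XY.\qquad\square$$

Linear equations need more work, because the coefficients available on a path are tied to the positions of the vertices. Let $A_1,A_2,\dots$ be unknown affine functions of one variable, and let $A_0=0$. A *test at* $z$ is an equation $A_i(z)=A_j(z)$.

**Lemma 4.3.** *Let $e\ge1$ homogeneous rational linear equations on the coefficients of $A_1,\dots,A_m$ be given, together with an integer $K$. Put $m'=m+9me$ and $T=e(18m+1)$. In polynomial time one can construct $T$ tests on $A_0,\dots,A_{m'}$ whose solution space projects bijectively onto that of the given equations. The test points lie in $(K,K+1)$, at distance at least $1/(66me)$ from each other and from the ends.*

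*Proof.* Divide $[K,K+1]$ into $e(9m+1)+1\le11me$ equal parts. Give each equation its own $9m+1$ consecutive interior division points $\beta_0<\dots<\beta_{9m}$.

Write the equation as $\sum_j\varphi_j(A_j)=0$, with linear functionals $\varphi_j$. Assign to $A_j$ the three cells $[\beta_{r-1},\beta_r]$ with $r\in R_j=\{9j-7,9j-4,9j-1\}$, and let $\gamma_r$ be their midpoints. Each $\varphi_j$ is a linear combination of the evaluations at these three points. Scale the equation so that all coefficients have absolute value at most 1.

The three midpoints are equally spaced, so the combination with coefficients $(2,-4,2)$ vanishes on affine functions. Adding it with the appropriate sign gives
$$\varphi_j(A)=\sum_{r\in R_j}(-1)^r\kappa_rA(\gamma_r),\qquad1\le\kappa_r\le5 .$$
Set $F_{r-1}=F_r=\kappa_r$ for all assigned cells, and set the remaining numbers among $F_0,\dots,F_{9m}$ to 1. For every cell define
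$$\gamma_r=\frac{F_{r-1}\beta_{r-1}+F_r\beta_r}{F_{r-1}+F_r}.$$
This agrees with the earlier definition on assigned cells. Each $\gamma_r$ is at least one sixth of the cell length away from both ends of its cell, which gives the stated spacing.

Let $A'_r=A_j$ for $r\in R_j$, and $A'_r=0$ for unassigned cells. Introduce new unknown affine functions $P_1,\dots,P_{9m}$, put $P_0=P_{9m+1}=0$, and impose
$$P_r(\gamma_r)=A'_r(\gamma_r)\quad(1\le r\le9m),\qquad P_r(\beta_r)=P_{r+1}(\beta_r)\quad(0\le r\le9m).$$
The tests other than the one at $\beta_{9m}$ determine $P_1,P_2,\dots$ uniquely in turn. With $y_r=P_r(\beta_r)$, they give $y_0=0$ and
$$(F_{r-1}+F_r)A'_r(\gamma_r)=F_{r-1}y_{r-1}+F_ry_r .$$
Multiplying by $(-1)^r$ and summing yields $2\sum_j\varphi_j(A_j)=\pm F_{9m}y_{9m}$. The remaining test is $y_{9m}=0$, so it is equivalent to the equation. □

### 4.2. The reduction and some special cases

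#### 4.2.1. General reduction

**Theorem 4.4.** *Fix a pattern $\mu$ with an ascent. From a product system with solution set $\Sigma$, one can construct in polynomial time each of the following, with multipliers of pattern $\mu$.*

1. *An instance on a cycle and a number $C$ such that every feasible solution costs at least $C$, and the feasible solutions of cost $C$ form the image of $\Sigma$ under an injective rational affine map.*
2. *An instance on a cycle with pendant vertices whose entire feasible set is such an image of $\Sigma$.*

*If $\mu$ also has a descent, the cycle can be replaced by a path in both statements.*

*Proof.* We use the layers of Section 3. Let $a<b$ be an ascent. Call its jump layer the *core*, and let $H$ be its height. The value of the core is convex. We will give it one corner for each constraint, and then subtract the maximum of supporting lines at these corners. Each corner thereby becomes a competitor of $v^*$.

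*Step 1. The variable lines.* Take $U$ and $q$ from Lemma 4.1. For a number $N$ specified in Step 2, put into the core the tangents of a parabola,
$$g_i(x)=H+2ix-i^2=H+x^2-(x-i)^2,\qquad i=1,\dots,2N.$$
Their roots are distinct. Only their weights will vary. Write these weights as $2i(1+\eta_i)$, and let
$$Q_j=\sum_{i\le2j}\eta_ig_i,\qquad j=0,\dots,N.$$
Since $g_{2j-1}$ and $g_{2j}$ are linearly independent, $\eta\mapsto(Q_1,\dots,Q_N)$ is a linear bijection onto the $N$-tuples of affine functions.

For $c=1,\dots,q$, let $z_c=4c-\frac32$. With $\xi=x-z_c$, write
$$\eta_{4c-2}g_{4c-2}+\eta_{4c-1}g_{4c-1}=u+u'\xi,\qquad g_{4c}=g+g'\xi .$$
Lemma 4.2, applied to $(u,u',\eta_{4c})$ with $\sigma=3$, turns $(\eta_{4c-2},\eta_{4c-1},\eta_{4c})$ invertibly into coordinates $(X_c,Y_c,Z_c)$. The conditions
$$\eta_{4c-3}=0\quad(c=1,\dots,q),\qquad(X,Y,Z)\in U\tag{4.1}$$
are homogeneous linear equations on $Q_1,\dots,Q_{2q}$. Their number does not depend on $H$.

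*Step 2. The tests.* Apply Lemma 4.3 to (4.1), with $A_j=Q_j$. The numbers $m'$ and $T$ depend on neither $H$ nor $K$. Take $K=2m'+2T+1$ and $N=m'+2T+1$. Replace the $t$-th test $Q_i(z)=Q_j(z)$ by
$$Q_i=Q_{m'+t},\qquad Q_j=Q_{K-m'-t},\qquad Q_{m'+t}(z)=Q_{K-m'-t}(z),$$
and add the identity $Q_0=Q_N$.

Now replace each identity $Q_i=Q_j$ by two tests at points of $(i+j,i+j+1)$. In all these identities $0<i+j<K$. Give the $4T+2$ new points distinct fractional parts in $(0,\frac12)$ with denominator $8T+6$.

All tests hold exactly when (4.1) holds and $Q_{2q+1},\dots,Q_N$ take certain values that depend linearly on $Q_1,\dots,Q_{2q}$. So their solution space is $\iota(U)$, where $\iota$ is the injective rational linear map that recovers $\eta$ from $(X,Y,Z)$.

Every test now has the form $Q_i(z)=Q_j(z)$, with $i<j$ and $i+j<z<i+j+1$. For such a test put
$$S_z=\{2i+1,\dots,2j\},\qquad\tau_z=H+z^2-(j-i)^2 .$$
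We have $|z-l|<j-i$ for $l\in S_z$, and $|z-l|>j-i$ for all other integers $l$. Thus $g_l(z)>\tau_z$ for $l\in S_z$, and $g_l(z)<\tau_z$ otherwise. The same holds at $z=0$ with $S_0=\emptyset$ and $\tau_0=H$. Let $\mathcal T$ consist of 0 and all test points.

*Step 3. Turning inequalities into equations.* For $z\in\mathcal T$, define the linear form
$$L_z(\eta)=aQ_N(z)+(b-a)\sum_{l\in S_z}\eta_lg_l(z).$$
If all tests hold, all these forms vanish. Conversely, suppose that they have a common value $L$. At the two test points of $Q_0=Q_N$ we have $L_z=bQ_N(z)$, so $Q_N$ is the constant $L/b$. At $z=0$ we then get $aL/b=L$, and hence $L=0$. Thus $Q_N=0$, and all tests hold.

Put $\nu=5N$, and place $v^*$, with weight zero, at $z^*=-4N$. For statement 1, let $\widetilde g_i=g_i$.

For statement 2, replace $g_i$ in the core by the function $\widetilde g_i$ obtained by bending it at a point $p_i$, chosen as follows. Take positive rationals $\theta_z$, $z\in\mathcal T$, with sum 1. Define $p_i$ by requiring that $b\,g_i(2p_i-z^*)$ equal the coefficient of $\eta_i$ in $\sum_z\theta_zL_z$. If $\theta$ were concentrated on a test point $\bar z\in(N,N+1)$ of $Q_0=Q_N$, this would give $p_i=(\bar z+z^*)/2\in(-2N,-N)$. Since $p_i$ is affine in $\theta$, we can compute a positive $\theta$ for which all $p_i$ still lie in $(-2N,-N)$. Then $\widetilde g_i=g_i$ on $[-N,\infty)$, and $\widetilde g_i(z^*)=g_i(2p_i-z^*)$.

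In both cases put $L_{z^*}(\eta)=b\sum_i\eta_i\widetilde g_i(z^*)$. This equals $bQ_N(z^*)$ for statement 1, and $\sum_z\theta_zL_z$ for statement 2. Consider the inequalities
$$L_z(\eta)\ge L_{z^*}(\eta)\qquad(z\in\mathcal T),\tag{4.2}$$
and let $\kappa=\sum_{z\in\mathcal T}(L_z-L_{z^*})$. Inequalities (4.2) imply $\kappa(\eta)\ge0$. They are all tight if $\kappa(\eta)=0$, and for statement 2 they are tight whenever they hold. We conclude:

- For statement 1, $\eta\in\iota(U)$ if and only if (4.2) holds and $\kappa(\eta)=0$.
- For statement 2, $\eta\in\iota(U)$ if and only if (4.2) holds.

In either case $L_{z^*}$ vanishes on $\iota(U)$.

*Step 4. The fixed lines of the core.* Call $z^*$ and the points of $\mathcal T$ *linear probes*, and call $z_1,\dots,z_q$ *product probes*. Put $\tau_{z^*}=\min_i\widetilde g_i(z^*)-1$ and $\tau_{z_c}=g_{4c}(z_c)$. The lines $g_{4c-3}$ and $g_{4c}$ pass through $(z_c,\tau_{z_c})$. The lines $g_{4c-2}$ and $g_{4c-1}$ pass above it, and all other $g_i$ pass below it.

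The probes are distinct points of $[-4N,2N]$. The reciprocals of their distances are moderate, and so are the numbers $\tau_z-H$. Choose a moderate $\sigma_0\ge3$ whose product with the least distance between probes exceeds $4\max_z|\tau_z-H|$. Call a line *steep* if the absolute value of its slope lies in $[\sigma_0,2\sigma_0]$.

For each linear probe $z$, add one rising and one falling steep line through $(z,\tau_z)$. These miss the points $(z',\tau_{z'})$ of all other probes. Let $n_z$ be the number of core functions strictly above $(z,\tau_z)$.

For consecutive probes $z<z'$, add $|n_{z'}-n_z|$ steep lines through $((z+z')/2,H)$. Take them falling if $n_{z'}>n_z$, and rising otherwise. Each of these lines is above the points of all probes on one side and below those on the other. So they cancel the difference $n_{z'}-n_z$ and leave the other consecutive differences unchanged. We choose the slopes one at a time so that all roots are distinct.

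The core now has polynomially many functions, with a bound independent of $H$, and it satisfies the requirements of Section 3. For some $k\ge1$ and every probe $z$, exactly $k-1$ functions pass above $(z,\tau_z)$ and exactly two pass through it. Give the multiplier $b$ to the $k$ highest ranks of the core, and $a$ to the others.

*Step 5. An optimality criterion.* Let $\Psi_\eta$ be the value of the core when each $\widetilde g_i$ is multiplied by $1+\eta_i>0$. It equals $a$ times the sum of all core functions plus $b-a$ times the sum of the $k$ largest. It is therefore convex on $\mathbb R$.

The function $\Psi_0$ has a corner at each probe $z$. Let $h_z$ be its supporting line there whose slope is the mean of the two one-sided slopes, and put $h=\max_zh_z$. Then $h(z)=h_z(z)$, the slopes of the $h_z$ are distinct, and all breakpoints of $h$ lie in $W$. Moreover, $h_z-\bar\lambda H$ has moderate coefficients, where $\bar\lambda$ is the sum of the multipliers of the core.

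We can compute rationals $r,\varepsilon\in(0,1/10]$ such that, for every probe $z$ and all $\eta$ with $\|\eta\|_\infty\le\varepsilon$, the following hold on $[z-r,z+r]$.

- The functions that pass above $(z,\tau_z)$ at $\eta=0$ stay above the two that pass through it, and the remaining functions stay below those two.
- The function $\Psi_\eta-h_z$ is the maximum of two affine functions. They have slopes at most $-(b-a)$ and at least $b-a$, and they cross in $(z-r,z+r)$.

Indeed, at $\eta=0$ and $x=z$ the comparisons are strict, the slopes have absolute value at least $3(b-a)$, and the crossing is at $z$. There are polynomially many conditions with data of polynomial size, so we may choose first $r$ and then $\varepsilon$ of polynomial size.

By convexity, the crossing is a global minimizer of $\Psi_\eta-h_z$. Hence $\Psi_\eta-h=\min_z(\Psi_\eta-h_z)$ attains its minimum in $W$.

At a linear probe the two crossing lines are fixed. The crossing therefore stays at $z$, and $\min(\Psi_\eta-h_z)=L_z(\eta)$. In particular, $(\Psi_\eta-h)(z^*)=L_{z^*}(\eta)$. It follows that $z^*$ minimizes $\Psi_\eta-h$ if and only if (4.2) holds and
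$$\min(\Psi_\eta-h_{z_c})\ge L_{z^*}(\eta)\qquad(c=1,\dots,q).\tag{4.3}$$

Suppose that $\eta\in\iota(U)$. Then $Q_N=0$, $\eta_{4c-3}=0$ and $L_{z^*}=0$. Since $g_{4c}-g_{4c-3}=6\xi$, near $z_c$ we have
$$\Psi_\eta-h_{z_c}=(b-a)\big(u+u'\xi+\max\{-3\xi,\ 3\xi+\eta_{4c}(g+g'\xi)\}\big).$$
By Lemma 4.2, condition (4.3) says precisely that $Z_c\ge X_cY_c$ for all $c$.

Using $K_0$ from Lemma 4.1, choose a rational $\delta\in(0,\varepsilon]$ with $\iota(U_\delta)\subseteq[-\varepsilon,\varepsilon]^{2N}$. Impose the bounds $|\eta_i|\le\varepsilon$, and fix $X_1=\eta_4=\delta$. By Step 3, the vectors $\eta$ within these bounds for which $z^*$ minimizes $\Psi_\eta-h$ satisfy $\kappa(\eta)\ge0$. For statement 1, those with $\kappa(\eta)=0$ form exactly $\iota(U_\delta)$. For statement 2, all of them together form $\iota(U_\delta)$.

Write $\kappa(\eta)=\sum_i\kappa_i\eta_i$. Let weight $i$ start at the lower end of its interval if $\kappa_i\ge0$, and at the upper end otherwise. Give it unit cost $|\kappa_i|/(2i)$. The total cost is then $\kappa(\eta)+C$ for a computable constant $C$.

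It remains to complete the network so that $v^*$ is an ordered 1-median exactly when $z^*$ minimizes $\Psi_\eta-h$.

*Step 6. Subtracting $h$ when $\mu$ has a descent.* Let $a'>b'$ be a descent, and let $H'$ be the height of its jump layer. For each probe $z$, put into this layer the line
$$H'+\zeta+\zeta'x-\frac{h_z(x)-\bar\lambda H}{a'-b'} .$$
Choose a moderate $\zeta'$ that makes all slopes positive. As the slopes are distinct, we can then choose $\zeta\in[0,1]$ so that all roots in the two jump layers are distinct.

Give the lowest rank of this layer the multiplier $a'$, and the others $b'$. Its value is $b'$ times the sum of its lines plus $a'-b'$ times their minimum. This is $-h$ plus an affine function of moderate slope, and we cancel that slope with the plain layers. All ground vertices have weight zero, so $\Phi$ equals $\Psi_\eta-h$ up to a constant. Lemma 3.1 proves both statements for paths, and Lemma 2.3 transfers them to cycles.

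*Step 7. Subtracting $h$ when $\mu$ is increasing.* Here we use the fact that the distance to a vertex of a cycle has a concave corner at its antipode. Write
$$h(x)=\text{affine function}+\sum_j\omega_j|x-b_j|,$$
with $b_j\in W$ and moderate $\omega_j>0$. For each $j$ create a *far vertex* of weight $\omega_j/\mu_s$, and append one more multiplier $\mu_s$. Include these vertices in $\Theta$ and $n_0$ when constructing the guards.

Let $[-D,D]$ contain $W$ and all vertices on the axis. For a large $\Lambda$, identify the ends of $[-\Lambda,\Lambda]$ to form a cycle, and put the $j$-th far vertex at the antipode of $b_j$. From a point $x$ with $|x|\le\Lambda-D$, this vertex has distance $\Lambda-|x-b_j|$, and all other distances are as on the axis. Choose the slope of the plain layers so that, together with the far vertices, they contribute $-h$ plus a constant.

For large $\Lambda$, the far vertices occupy the highest ranks throughout $W$. Hence $f=\Psi_\eta-h+c_1$ on $W$, for a constant $c_1$. For all $|x|\le\Lambda-D$ we have
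$$f(x)\ge\Psi_\eta(x)-h(x)+c_1 .$$
This holds because $\lambda$ is nondecreasing, so $f$ is the maximum over all assignments of multipliers. In addition, $|g|\ge g$ for every line, and the sum of the distances to the guards is smallest on $W$.

By Step 5, the value of $\Psi_\eta-h$ at $\pm(\Lambda-D)$ exceeds its minimum by at least $(b-a)(\Lambda-D-\nu)$. Every remaining point of the cycle is within distance $D$ of one of these two points. The function $f$ has Lipschitz constant at most $M\mu_s\omega$, where $\omega$ is the weight of a guard, and this bound does not depend on $\Lambda$. So for a sufficiently large $\Lambda$ of polynomial size, no remaining point improves on $\min_Wf$.

Finally, $f$ does not decrease along a pendant edge, by the argument for Lemma 3.1(3). Thus $f$ attains its minimum in $W$, and $v^*$ is optimal exactly when $z^*$ minimizes $\Psi_\eta-h$. □

We can now state the classification.

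**Theorem 4.5.** *Fix a pattern $\mu$, and consider the decision version with variable vertex weights for multipliers of pattern $\mu$.*

1. *If $\mu$ is constant, it is polynomially solvable on all networks.*
2. *If $\mu$ is decreasing, it is NP-complete on paths, trees, cycles and general networks.*
3. *If $\mu$ is increasing, it is NP-complete on paths and trees, and $\exists\mathbb R$-complete on cycles and general networks.*
4. *If $\mu$ is not monotone, it is $\exists\mathbb R$-complete on paths, trees, cycles and general networks.*

*Proof.* The upper bounds are Proposition 2.1. NP-hardness follows from Theorem 3.2 and Lemma 2.3. In Theorem 4.4(1), a feasible solution of cost at most $C$ exists exactly when $\Sigma\ne\emptyset$, which gives $\exists\mathbb R$-hardness. □

By Theorem 4.4(2), feasibility alone is $\exists\mathbb R$-complete in the $\exists\mathbb R$-complete cases, once pendant vertices may be attached to the path or cycle. On these networks the hardness therefore persists with unit costs, and under the Chebyshev norm or the Hamming distance.

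#### 4.2.2. Some special cases

• *Instances with irrational optimal weights.*

The next result separates the $\exists\mathbb R$-complete cases from those of Proposition 2.1 without any complexity assumption.

**Corollary 4.6.** *Let $\mu$ have an ascent. For every real algebraic number $\alpha$, there is a rational instance of pattern $\mu$ on a cycle with a unique optimal solution, whose weights generate the field $\mathbb Q(\alpha)$. Every nonempty compact set defined by finitely many weak polynomial inequalities over $\mathbb Q$ is homeomorphic to the optimal set of a rational instance of pattern $\mu$ on a cycle. If $\mu$ also has a descent, both statements hold on paths.*

*Proof.* Scale the set into $[-1,1]^n$ by a rational factor. Introduce a variable for each monomial up to the largest degree that occurs. Each new variable is the product of two earlier ones, and the given inequalities become linear. This is a product system whose solution set is homeomorphic to the given set. Apply Theorem 4.4(1).

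For the first statement, define $\{\alpha\}$ by its minimal polynomial and a rational isolating interval. An injective rational affine map does not change the field generated by the coordinates of a point. □

• *The inverse cent-dian problem on general networks.*

Theorem 4.4 repeats the multipliers on both sides of an ascent many times. On general networks a single larger multiplier is enough. The vector $\lambda=(\alpha,\dots,\alpha,1)$ gives Halpern's cent-dian [11], a convex combination of the median and center objectives.

**Theorem 4.7.** *For every fixed rational $\alpha\in(0,1)$, deciding feasibility of the inverse cent-dian problem with variable vertex weights on general networks is $\exists\mathbb R$-complete.*

*Proof.* Membership follows as in Proposition 2.1. After division by $\alpha$, the objective is the sum of the weighted distances plus $\theta=(1-\alpha)/\alpha$ times their maximum.

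Take $U$ and $q$ from Lemma 4.1. Create an even number $n\ge6q+3\theta+10$ of *clients*. Clients $1,\dots,3q+1$ have weights $1+\eta_i$ with $|\eta_i|\le\varepsilon$, for a small constant $\varepsilon\le1/100$. The others have fixed weight 1, and one of them is called $o$. All further vertices have weight zero and are called *sites*. Join the site $v^*$ to $o$ by an edge of length 11, and to every other client by an edge of length 10.

Consider a linear inequality $\sum_il_i\eta_i\ge0$, scaled so that $\sum_i|l_i|\le\frac12$. To impose it, add a site $z$ joined to the clients as $v^*$ is. Then add $l_i$ to the length of its edge to each variable client $i$, and subtract $\sum_il_i$ from the length of its edge to one fixed client other than $o$. The maximum is attained at $o$, so $f(z)-f(v^*)=\sum_il_i\eta_i$. Two such sites impose a linear equation. We first impose $\sum_i\eta_i=0$.

For each $c\le q$, add two sites joined by a *short edge*, parametrized by $\xi\in[-\frac1{10},\frac1{10}]$. Join half of the clients to its left end and the other half to its right end. The right half contains $o$ and client $3c-1$, and the left half contains all other variable clients. Choose the lengths so that the distances from the midpoint are:

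- $11$ for $o$ and for client $3c-2$;
- $10.5$ for client $3c$;
- $9.5$ for three fixed clients other than $o$;
- $10$ for all other clients.

All edges at clients have lengths in $[9,11]$. A route from a site to a client through another client uses at least three such edges, so the direct routes are shortest. When $\sum_i\eta_i=0$, on the short edge we get
$$f(\xi)-f(v^*)=\eta_{3c-2}+\tfrac12\eta_{3c}-2\eta_{3c-1}\xi+\theta\max\{-\xi,\ \xi+\eta_{3c-2}(11+\xi)\}.$$
This is $\theta$ times the function of Lemma 4.2, with $\sigma=1$, $g=11$, $g'=1$, and with $(u,u',\eta)$ an invertible linear image of $(\eta_{3c-2},\eta_{3c-1},\eta_{3c})$. For small $\varepsilon$, the two pieces have slopes of opposite signs and cross inside the edge. So no point of the edge is better than $v^*$ exactly when $Z_c\ge X_cY_c$. Add sites imposing $(X,Y,Z)\in U$. Fix $X_1=\eta_1=\delta$, with $\delta\le\varepsilon$ so small that all of $U_\delta$ respects the bounds on $\eta$.

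It remains to consider a point at distance $t\le11$ from a site $z$, on the edge to a client $i$. Distinct clients are at least 18 apart, and every client is within 12 of $z$. So the distance to each client other than $i$ exceeds its value at $z$ by at least $\min\{t,6\}\ge t/2$. The distance to $i$ falls by at most $t$. Hence $f$ exceeds $f(z)$ by at least $0.45(n-1)t-1.1(1+\theta)t\ge0$.

The feasible solutions therefore correspond bijectively to $U_\delta$, and so to $\Sigma$. □

## 5. Conclusions

We classified the inverse ordered 1-median problem with variable vertex weights on paths, trees, cycles and general networks, for every fixed pattern of nonnegative multipliers. Every feasible rational instance has a rational optimal solution precisely when the pattern is nonincreasing, or is nondecreasing and the networks are paths or trees. In all other cases the problem is $\exists\mathbb R$-complete.

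The classification lets the numbers of repetitions grow, so it does not decide the inverse $k$-centrum problem on general networks for fixed $k$. Our reductions for paths and cycles without pendant vertices use nonuniform costs, and Theorem 3.2 gives only weak NP-hardness. Unit costs on these networks and pseudo-polynomial algorithms for the NP-complete cases are natural subjects for further work.
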